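\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\lie}[1]{\langle #1\rangle_{[\cdot,\cdot]}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathcal{H}_n(\R)}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\W}{\widetilde W}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{A short proof that linear and quantum controllability agree on connected networks with couplings of one sign}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a real symmetric matrix whose graph is connected and whose nonzero off-diagonal entries share one sign, together with a nonempty set of controlled vertices. Burgarth, D'Alessandro, Hogben, Severini and Young proved that the associated linear system satisfies the Kalman rank condition exactly when the associated quantum system satisfies the Lie algebra rank condition, and that both hold if the controlled vertices form a zero forcing set. We give a short, self-contained proof. It rests on one observation: if a matrix Lie algebra contains a rank-one projection $\bz\bz^T$, then the vectors $\bx$ for which it contains $\bx\bz^T$ form an invariant subspace. No structure theory of Lie algebras, Lie groups or spectral theory is needed. The method also shows that, for real symmetric matrices with connected graph, the zero forcing theorem holds without the sign condition.
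\end{abstract}

\section{Introduction}\label{sintro}

A weighted graph with some distinguished vertices defines both a linear control system and a quantum control system. This paper concerns a theorem of Burgarth, D'Alessandro, Hogben, Severini and Young \cite{BDHSY} that compares the two and relates them to a coloring process on the graph. We first recall the notions involved, and then describe our proof and its relation to earlier ones.

\subsection{Background}

Let $A=[a_{kj}]$ be a real symmetric $n\times n$ matrix. Its {\em graph} $\G(A)$ has vertices $1,\dots,n$, with distinct $k,j$ adjacent when $a_{kj}\ne0$. Let $S$ be a nonempty set of vertices, and write $\be_1,\dots,\be_n$ for the standard basis of $\R^n$.

The linear system attached to these data is
\[
\dot\bx=A\bx+\sum_{j\in S}u_j(t)\,\be_j .
\]
By the {\em Kalman rank condition} \cite{Kailath}, the inputs $u_j$ can steer any state to any other exactly when the vectors $A^m\be_j$, for $j\in S$ and $0\le m<n$, span $\R^n$.

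The quantum system is
\[
i\dot X=H(t)X,\qquad X(0)=I,
\]
where $H(t)$ switches among $A$ and the projections $\be_j\be_j^T$, $j\in S$. Its controllability is decided by the {\em Lie algebra rank condition} \cite{DAl,JS}. As the projections have nonzero trace, the condition here is that $iA$ and the matrices $i\be_j\be_j^T$ generate the Lie algebra $u(n)$ of all skew-Hermitian matrices. These two classical criteria serve only to interpret the results below, whose statements and proofs are algebraic.

Finally, color $S$ black and the remaining vertices white. Whenever a black vertex $u$ has exactly one white neighbor $w$, it may {\em force} $w$, which then turns black. If some sequence of forces makes the whole graph black, $S$ is a {\em zero forcing set} \cite{AIM}. The same rule entered quantum control under the name of infection \cite{BG}.

\subsection{Contribution of the paper and earlier work}

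Physically, $A$ drives a continuous time quantum walk and $\be_j\be_j^T$ shifts the energy of site $j$. Suppose that $\G(A)$ is connected and that the nonzero off-diagonal entries of $A$ share one sign, as for the adjacency or Laplacian matrix of a connected graph. The main theorem of \cite{BDHSY} states that the two rank conditions are then equivalent (Theorem 3.7 and Corollary 3.8 there), and that both hold for a zero forcing set (Theorem 4.1 and Corollary 4.2 there). We reprove all of this, without relying on any result of that paper.

The original proof starts from an induction of Godsil and Severini \cite[Lemma 1]{GS}, which places every product $A^m\bz\bz^TA^\ell$ in the Lie algebra generated by $A$ and $\bz\bz^T$. Further commutator calculations produce the mixed products $A^m\be_k\be_j^TA^\ell$, whose span is then compared with the Kalman matrix. The converse uses the ideal generated by the projections and the simplicity of $sl(n,\R)$. Zero forcing takes one more induction with commutators.

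Recently Lonigro \cite[Theorem 1]{Lonigro} characterized approximate controllability for finitely many rank-one controls and a drift with compact resolvent, a setting much wider than ours. His argument gives a second route in finite dimensions. It conjugates the projections by the flow of the drift, links the resulting vectors by chains of non-orthogonal vectors, and builds the unitary algebra one dimension at a time, using a two-dimensional lemma and unitary rotations.

Our proof fixes a single vertex $j\in S$ and considers the vectors $\bx$ for which $\bx\be_j^T$ lies in the Lie algebra. Two identities show that they form an invariant subspace, and a third shows that the Lie algebra is full when this subspace is $\R^n$. These are the only commutator calculations required. From then on, one simply applies matrices to vectors.

Several ingredients are known. The double commutator in (\ref{column}) is the usual way to separate the blocks of a matrix relative to a projection, and \cite{GS} applies it to powers of $A$. We apply it to an arbitrary element of the Lie algebra, which is what removes the induction. The sign condition enters through the shortest path observation of \cite[Lemma 3.5]{BDHSY}, reproved below. Invariant subspaces are a standard obstruction to controllability, and are used that way in \cite{Lonigro}. The principle that irreducibility and a rank-one element force an algebra to be large is also classical: see \cite{Barnes} for associative algebras, where it is familiar from proofs of Burnside's theorem, and \cite{GQS} for complex Lie algebras. We invoke neither result. Our contribution is the direct argument and the resulting proof of the network theorem.

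Section \ref{sprelim} contains the lemma on which the proof rests. Section \ref{scont} proves the equivalence of the rank conditions, and Section \ref{szf} treats zero forcing. Each of the latter two ends with a supplement on arbitrary signs, which the main proof does not need. Section \ref{send} concludes.

\section{Lie algebra terminology and preliminary results}\label{sprelim}

We write $\Hn$ for the real symmetric $n\times n$ matrices, and $gl(n,\R)$ for the Lie algebra of all real $n\times n$ matrices with $[X,Y]=XY-YX$. The real Lie algebra $\lie{A_1,\dots,A_k}$ generated by $A_1,\dots,A_k$ is the real span of these matrices and their iterated commutators. A subspace invariant under the generators is therefore invariant under the whole algebra. If the generators are symmetric, each iterated commutator is symmetric or skew-symmetric, so the algebra is closed under transposition.

The following standard fact (see \cite[Proposition 2.1]{BDHSY} and \cite{GS}) reduces the quantum problem to real matrices.

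\begin{prop}\label{real}
Let $A_1,\dots,A_k\in\Hn$, and put $\LL=\lie{A_1,\dots,A_k}$ and $\KK=\lie{iA_1,\dots,iA_k}$. Then $\LL=gl(n,\R)$ if and only if $\KK=u(n)$.
\end{prop}

\begin{proof}
Corresponding iterated commutators differ by a power of $i$, so $\LL+i\LL=\KK+i\KK$. Both sums are direct over $\R$, because $\LL\subseteq gl(n,\R)$ and $\KK\subseteq u(n)$. Hence $\dim\LL=\dim\KK$. Both $gl(n,\R)$ and $u(n)$ have real dimension $n^2$.
\end{proof}

\begin{lem}\label{key}
Let $\LL$ be a real Lie algebra generated by matrices in $\Hn$, and let $\bz\in\R^n$ be a unit vector with $\bz\bz^T\in\LL$. Consider the subspace
\[
U:=\{\bx\in\R^n:\ \bx\bz^T\in\LL\}.
\]
Then $U$ contains $\bz$ and is invariant under $\LL$. If $U=\R^n$, then $\LL=gl(n,\R)$.
\end{lem}

\begin{proof}
By hypothesis $\bz\in U$. Put $E=\bz\bz^T$ and let $Y\in\LL$. Since $E^2=E$, we have $[[Y,E],E]=YE+EY-2EYE$, where $EYE=(\bz^TY\bz)E$. Thus
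\begin{equation}\label{column}
(Y\bz)\bz^T=YE=\tfrac12[Y,E]+\tfrac12[[Y,E],E]+(\bz^TY\bz)E\in\LL .
\end{equation}
This says that $Y\bz\in U$ for every $Y\in\LL$. Given $X\in\LL$ and $\bx\in U$, apply this to $Y=[X,\bx\bz^T]\in\LL$ to get
\begin{equation}\label{invariant}
X\bx=[X,\bx\bz^T]\,\bz+(\bz^TX\bz)\,\bx\in U .
\end{equation}
So $U$ is invariant. If $U=\R^n$, then for all $\bx,\by\in\R^n$ the algebra contains $\bx\bz^T$ and the transpose of $\by\bz^T$, and hence
\begin{equation}\label{outer}
\bx\by^T=[\bx\bz^T,\bz\by^T]+(\by^T\bx)E\in\LL .
\end{equation}
These matrices span $gl(n,\R)$.
\end{proof}

\section{Controllability and walk matrices}\label{scont}

We keep the notation of \cite{BDHSY}. To $A\in\Hn$ and $Z=\{\bz_1,\dots,\bz_s\}\subset\R^n$ we attach a Lie algebra and an {\em extended walk matrix},
\begin{align*}
\LL(A,Z)&:=\lie{A,\bz_1\bz_1^T,\dots,\bz_s\bz_s^T},\\
\W(A,Z)&:=[\bz_1,A\bz_1,\dots,A^{n-1}\bz_1,\dots,\bz_s,A\bz_s,\dots,A^{n-1}\bz_s].
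\end{align*}
By the Cayley--Hamilton theorem, $\range\W(A,Z)$ is the smallest $A$-invariant subspace containing $Z$. For a set $S$ of vertices, let $Z_S:=\{\be_j:j\in S\}$.

\begin{thm}[{\cite[Theorem 3.7 and Corollary 3.8]{BDHSY}}]\label{main}
Suppose that $A\in\Hn$ has a connected graph and that its nonzero off-diagonal entries share one sign. For every nonempty\footnote{Nonemptiness is implicit in \cite{BDHSY}. For $S=\emptyset$ and $n\ge2$, all three conditions fail trivially.} set $S$ of vertices, the following are equivalent:
\begin{enumerate}
\item[\rm(a)] $\rank\W(A,Z_S)=n$;
\item[\rm(b)] $\LL(A,Z_S)=gl(n,\R)$;
\item[\rm(c)] $\lie{iA,\{i\be_j\be_j^T:j\in S\}}=u(n)$.
\end{enumerate}
\end{thm}

\begin{proof}
Proposition \ref{real} gives (b)$\Leftrightarrow$(c).

(b)$\Rightarrow$(a). The nonzero subspace $\range\W(A,Z_S)$ is invariant under $A$, and it contains the range of $\be_j\be_j^T$ for each $j\in S$. It is therefore invariant under $\LL(A,Z_S)=gl(n,\R)$, so it equals $\R^n$.

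(a)$\Rightarrow$(b). Fix $j\in S$, and let $U$ be the subspace of Lemma \ref{key} for $\LL=\LL(A,Z_S)$ and $\bz=\be_j$. Let $k$ be any other vertex of $S$, at distance $d$ from $j$. The nonzero terms $a_{kv_1}a_{v_1v_2}\cdots a_{v_{d-1}j}$ of $(A^d)_{kj}$ correspond to the shortest paths from $k$ to $j$, since a diagonal factor would yield a shorter walk. There is at least one such term and they all have the same sign, so $(A^d)_{kj}\ne0$. As $U$ contains $\be_j$ and is invariant under $A$ and $\be_k\be_k^T$,
\[
(A^d)_{kj}\,\be_k=(\be_k\be_k^T)A^d\be_j\in U .
\]
Thus the $A$-invariant subspace $U$ contains $Z_S$. By (a) we have $U=\R^n$, and Lemma \ref{key} gives (b).
\end{proof}

The hypotheses on the graph and the signs served only to show that $Z_S\subseteq U$. Without them, the same argument gives an exact criterion, which is the real, finite-dimensional, Lie algebraic form of \cite[Theorem 1]{Lonigro}. Say that $Z$ {\em splits} if it has a partition into nonempty sets $Z',Z''$ with $\by^TA^m\bz=0$ for all $\bz\in Z'$, $\by\in Z''$ and $m\ge0$.

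\begin{prop}\label{general}
Let $A\in\Hn$, and let $Z$ be a nonempty finite set of nonzero vectors in $\R^n$. Then $\LL(A,Z)=gl(n,\R)$ if and only if $\rank\W(A,Z)=n$ and $Z$ does not split.
\end{prop}

\begin{proof}
Suppose $\LL(A,Z)=gl(n,\R)$. The rank is $n$ by the argument for (b)$\Rightarrow$(a). If $Z$ split, then $\range\W(A,Z')$ would be nonzero, orthogonal to $Z''$, and invariant under every generator. But $gl(n,\R)$ has no proper nonzero invariant subspace.

Conversely, normalize one vector of $Z$ and let $U$ be the resulting subspace of Lemma \ref{key}. For $\bz\in Z\cap U$, $\by\in Z\setminus U$ and $m\ge0$, invariance gives $(\by^TA^m\bz)\by\in U$, so $\by^TA^m\bz=0$. Since $Z\cap U\neq\emptyset$ and $Z$ does not split, $Z\subseteq U$. The rank condition gives $U=\R^n$, and the lemma applies.
\end{proof}

A single vector never splits. Propositions \ref{real} and \ref{general} therefore also recover \cite[Lemma 1]{GS} and its converse \cite[Theorem 3.1]{BDHSY}.

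\begin{ex}\label{cycle}
The sign condition in Theorem \ref{main} cannot simply be deleted. In \cite[Example 3.10]{BDHSY}, $\G(A)$ is a $4$-cycle, the diagonal is zero, $a_{12}=a_{14}=a_{34}=1$, $a_{23}=-1$, and $S=\{1,3\}$. Here $A\be_1=\be_2+\be_4$ and $A\be_3=\be_4-\be_2$, so (a) holds. However, $A(\be_2+\be_4)=2\be_1$. The plane spanned by $\be_1$ and $\be_2+\be_4$ is thus invariant under all three generators, and (b) fails.
\end{ex}

\section{Zero forcing and controllability}\label{szf}

If $u$ forces $w$ at a moment when $B$ is the set of black vertices, then column $u$ of $A$ gives
\begin{equation}\label{force}
a_{wu}\be_w=A\be_u-\sum_{v\in B}a_{vu}\be_v,\qquad a_{wu}\ne0 .
\end{equation}
Together with Theorem \ref{main}, this identity yields \cite[Theorem 4.1 and Corollary 4.2]{BDHSY}. That zero forcing implies the Kalman condition regardless of signs is known; see \cite[Theorem IV.4]{MZC}.

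\begin{thm}\label{zf}
Let $A\in\Hn$, and let $S$ be a zero forcing set of $\G(A)$. Then $\rank\W(A,Z_S)=n$. If, in addition, $\G(A)$ is connected and the nonzero off-diagonal entries of $A$ share one sign, then all three conditions of Theorem \ref{main} hold.
\end{thm}

\begin{proof}
At the start, the $A$-invariant subspace $\range\W(A,Z_S)$ contains $\be_v$ for every black vertex $v$. By (\ref{force}), this remains true after each force, so the subspace is $\R^n$. A zero forcing set is nonempty, and Theorem \ref{main} gives the rest.
\end{proof}

The proof of the main theorem of \cite{BDHSY} is now complete. A little more work removes the sign condition from the quantum conclusion too.

\begin{thm}\label{signed}
Let $A\in\Hn$ have a connected graph, with entries of arbitrary signs, and let $S$ be a zero forcing set of $\G(A)$. Then $\LL(A,Z_S)=gl(n,\R)$ and $\lie{iA,\{i\be_j\be_j^T:j\in S\}}=u(n)$.
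\end{thm}

\begin{proof}
Fix $j\in S$ and take $U$ from Lemma \ref{key}, with $\LL=\LL(A,Z_S)$ and $\bz=\be_j$. Since $A$ is symmetric, both $U$ and $U^\perp$ are $A$-invariant. Call a vertex $v$ {\em placed} if $\be_v$ lies in one of these two subspaces. Adjacent placed vertices $u,v$ are placed in the same one, because $\be_v^TA\be_u\ne0$.

Every $k\in S$ is placed: if $\be_k\notin U^\perp$, choose $\bx\in U$ with $\be_k^T\bx\ne0$, and then $\be_k\be_k^T\bx\in U$ gives $\be_k\in U$. Now suppose that all black vertices are placed and that $u$ forces $w$. Every term on the right of (\ref{force}) lies in whichever of $U,U^\perp$ contains $\be_u$, so $w$ is placed. Hence all vertices are placed. As $\G(A)$ is connected and $\be_j\in U$, we get $U=\R^n$. Lemma \ref{key} and Proposition \ref{real} finish the proof.
\end{proof}

For instance, the signed cycle of Example \ref{cycle} gives a controllable quantum system for $S=\{1,2\}$, since $1$ forces $4$ and $2$ forces $3$.

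\section{Conclusion}\label{send}

By identities (\ref{column})--(\ref{outer}), a Lie algebra that is generated by real symmetric matrices and contains a projection $\bz\bz^T$ of rank one is either $gl(n,\R)$ or has a proper nonzero invariant subspace. The Kalman condition is also a statement about invariant subspaces. On a connected network with couplings of one sign, shortest paths carry such a subspace from one controlled vertex to all the others, and this is why the two notions of controllability agree. For a zero forcing set of a connected graph, the forcing process does the same job whatever the signs.

\end{document}
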